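# A SHORT CONVERGENCE PROOF FOR THE PATTERN SEARCH FILTER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Audet and Dennis for their pattern search filter method. When the trial points are bounded and the mesh update factor is rational, the method has a refining subsequence. At its limit, the objective and the constraint violation function, if Lipschitz nearby, have nonnegative Clarke derivatives in their refining and limit directions. Under strict differentiability the negative gradient lies in the corresponding polar cone. If the polls of the subsequence are unsuccessful and conform to the linear constraints, the directions of nonnegative derivative generate the tangent cone to those constraints; for the objective this requires a strictly feasible limit. The proof rests on one counting argument and one Lipschitz estimate. It needs no limit on mesh coarsening and no common mesh for the initial points. An example shows that an auxiliary inclusion in the original statement can fail at feasible limit points.

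**Key words.** Pattern search, filter method, Clarke derivative, derivative-free optimization, constrained optimization.

**AMS subject classifications.** 90C30, 90C56, 65K05

**1. Introduction.** We are concerned with the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad C(x)\le 0, \tag{1.1}$$

in which $X\subset\mathbb R^n$ is a polyhedron, and $f$ and the components of $C$ take values in $\mathbb R\cup\{\infty\}$. Let $\Omega=\{x: C(x)\le0\}$, and let $h:\mathbb R^n\to[0,\infty]$ be a constraint violation function, vanishing exactly on $\Omega$. Values outside $X$ do not affect the algorithm, but smoothness hypotheses always refer to a full neighborhood in $\mathbb R^n$.

Torczon [12] proved convergence of generalized pattern search (GPS) by confining its iterates to a lattice. Lewis and Torczon [11] treated linear constraints, and Audet and Dennis [2] brought in Clarke's derivative [7]. In [3], Audet and Dennis combined GPS with the filter of Fletcher and Leyffer [9] to address (1.1). Their main result is a hierarchy of optimality conditions, centered on Theorem 5.9 and Proposition 6.7 of [3]. We prove this hierarchy as Theorem 5.1.

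The analysis in [3] takes the refinement of the mesh from [2, 12]. There, one first bounds the whole sequence of mesh sizes from above. One then writes the update factor as a quotient of integers and expands each iterate as a sum of steps with explicit integer coefficients. Accounts of this theory appear in [6, 8, 10]. Audet [1] showed that rationality cannot simply be dropped. Audet *et al.* [5] avoid the lattice, but only by changing the algorithm so that it excludes balls around earlier points.

The present proof leaves the algorithm unchanged and has the following features.

- The bound on the sequence of mesh sizes and the expansion of the iterates are both removed. If the mesh is not refined indefinitely, only finitely many mesh sizes ever produce a new point, and a common denominator finishes the argument.
- One estimate handles refining and limit directions together. No second formula for the Clarke derivative is needed.
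- The filter enters through two immediate properties, and one argument serves for both $h$ and $f$.
- Two hypotheses of [3] go unused: the cap on mesh coarsening, and the requirement that the initial points share a mesh.

The underlying mechanisms are not new. The lattice is Torczon's, and the comparison of a step with a diameter also lies behind the mesh size bound in [2, 12]. The Lipschitz perturbation in Lemma 4.1 is the one used in [3, Lemma 5.3] and [4]; see also Vicente and Custódio [13]. Describing incumbents through the set of all visited points is standard, as in [5]. Our contribution is a shorter route through these ideas.

One auxiliary inclusion in [3, Proposition 6.2] is false as printed when the limit point is feasible. We prove the inclusion at infeasible limits, and the optimality conclusion of that proposition at all limits it covers.

Section 2 describes the method, and Section 3 treats the mesh. Section 4 supplies the directional estimate, and Section 5 proves the theorem. Section 6 contains the counterexample and a discussion.

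**2. The pattern search filter algorithm.** Set $h_X=h$ on $X$ and $h_X=\infty$ elsewhere. A point is *feasible* if $h_X$ vanishes there. The user supplies a finite threshold $h_{max}>0$ and a finite set $S_0$ of initial points, at least one of which has $h_X<h_{max}$. We write $S_k$ for the union of $S_0$ and the trial points of iterations $0,\dots,k-1$.

**2.1. Filtered points and poll centers.** Let $f_k^F$ be the least value of $f$ at a feasible point of $S_k$, or $\infty$ if there is none. A point $y$ is *filtered* at iteration $k$ when one of the following holds:

(a) $h_X(y)\ge h_{max}$;

(b) $h_X(y)=0$ and $f(y)\ge f_k^F$;

(c) $0<h_X(x)\le h_X(y)$ and $f(x)\le f(y)$ for some $x\in S_k$.

The filter of [3] stores only the undominated infeasible points below the threshold. By transitivity and (a), it rejects the same points.

The *poll center* $p_k\in S_k\cap X$ is of one of two kinds. Either it is feasible with $f(p_k)=f_k^F$, or it attains the least positive value of $h_X$ on $S_k$, that value being at most $h_{max}$ and ties being broken by $f$. We shall use only two properties of the filter.

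**(F1)** Every point of $S_k$ is filtered at iteration $k$.

**(F2)** Let $y\in X$ be filtered at iteration $k$. If $y$ is infeasible, then $h(y)\ge h(p_k)$. If $y$ and $p_k$ are feasible, then $f(y)\ge f(p_k)$.

Indeed, a point of $S_k$ satisfies (b), or (c) with $x=y$. In (F2), an infeasible $y$ satisfies (a) or (c), and each gives $h(y)\ge h(p_k)$. A feasible $y$ can satisfy only (b).

**2.2. Meshes and parameter update.** Fix $\Delta_0>0$, a rational $\tau>1$, an integer $w^-\le-1$ and a nonsingular matrix $G$. Fix also a matrix $D$ whose $n_D$ columns are nonzero vectors of $G\mathbb Z^n$. We identify $D$ with its set of columns. Iteration $k$ examines finitely many trial points on the mesh

$$\{x+\Delta_kDz:\ x\in S_k,\ z\in\mathbb N^{n_D}\}.$$

The SEARCH step picks such points freely. The POLL step takes them from

$$P_k=\{p_k\}\cup\{p_k+\Delta_kd:\ d\in D_k\},$$

where $D_k\subset D$ positively spans $\mathbb R^n$. Let $V_k\subset P_k$ consist of $p_k$ and the poll points examined.

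The iteration is *successful*, and may stop, once it finds an unfiltered trial point. Otherwise it is *unsuccessful*: then $V_k=P_k$, every point of $P_k$ is filtered, and $p_k$ is called a *mesh isolated filter point*. Finally, $\Delta_{k+1}=\tau^{w_k}\Delta_k$ for an integer $w_k$, with $w_k\ge0$ after a success and $w^-\le w_k\le-1$ otherwise.

**2.3. Cones and linear constraints.** For $A\subset\mathbb R^n$, let $cone(A)$ be the set of nonnegative multiples of elements of $A$. Let $cc(A)$ be the set of their nonnegative linear combinations, with $cc(\emptyset)=\{0\}$. The polar of $A$ is $A^\circ=\{u: u^Tv\le0\text{ for all }v\in A\}$. The contingent cone $T(A,x)$ consists of the limits of $(y_j-x)/t_j$ with $y_j\in A$, $y_j\to x$ and $t_j>0$. For $y\in X$, the cone $T(X,y)$ is the set of $d$ with $\alpha^Td\le0$ for each constraint $\alpha^Tx\le\beta$ of $X$ that is active at $y$.

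The poll directions *conform* to $X$ if there is an $\varepsilon>0$ such that, for all $k$,

$$cc\big(D_k\cap T(X,y)\big)=T(X,y)\quad\text{whenever } y\in X,\ \|y-p_k\|<\varepsilon. \tag{2.1}$$

This is [3, Definition 4.1], applied at the poll center. It is automatic for interior points $y$, because $D_k$ positively spans $\mathbb R^n$.

**3. Refinement of the mesh.** Our first lemma produces the limit points to be studied. It makes no smoothness assumption.

LEMMA 3.1. *If the trial points lie in a compact set, then there is an infinite set $K$ of unsuccessful iterations along which $\Delta_k\to0$ and $p_k$ converges to a point of $X$.*

*Proof.* Use the columns of $\Delta_0G$ as a basis. In these coordinates a step $\Delta_kDz$ has the form $\tau^ru$, where $\tau^r=\Delta_k/\Delta_0$, $r\in\mathbb Z$ and $u\in\mathbb Z^n$. Let $\rho$ be the diameter of $S=\bigcup_kS_k$ in the maximum norm.

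Suppose that the mesh sizes at unsuccessful iterations have a positive lower bound. Only these iterations reduce $\Delta_k$, and they multiply it by at least $\tau^{w^-}$. Hence $\Delta_k/\Delta_0\ge\delta$ for some $\delta>0$ and all $k$.

A point of $S_{k+1}\setminus S_k$ differs from a point of $S_k$ by a step $\tau^ru$ with $u\ne0$, so

$$\delta\le\tau^r\le\|\tau^ru\|_\infty\le\rho.$$

The interval $[\delta,\rho]$ contains finitely many powers of $\tau$, all rational. If $N$ is a common denominator for them, induction on $k$ gives $S\subset S_0+\frac1N\mathbb Z^n$. Being bounded, $S$ is finite. So for large $k$ every trial point is already in $S_k$, and is filtered by (F1). All late iterations are then unsuccessful, which forces $\Delta_k\to0$, a contradiction.

Thus $\Delta_k\to0$ along a sequence of unsuccessful iterations. Their poll centers are bounded and lie in the closed set $X$, so a subsequence converges in $X$. ∎

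**4. Clarke derivatives and refining sequences.** Throughout, $g$ stands for $f$ or $h$.

**4.1. A directional estimate.** When $g$ is Lipschitz near $\hat x$, its Clarke derivative is

$$g^\circ(\hat x;v)=\limsup_{y\to\hat x,\ t\downarrow0}\frac{g(y+tv)-g(y)}{t},$$

which is positively homogeneous in $v$. The function $g$ is *strictly differentiable* at $\hat x$ if, for every $v$, this quotient has the limit $\nabla g(\hat x)^Tv$. In that case $g$ is Lipschitz near $\hat x$: the coordinate vectors $v$ give a bound on the slope of $g$ along axis-parallel segments in a small cube about $\hat x$, and any two points of the cube are joined by $n$ such segments.

The next lemma is the only estimate we need.

LEMMA 4.1. *Let $g$ be Lipschitz near $\hat x$. Suppose that $a_j\to\hat x$, that $0<t_j\to0$, that $(b_j-a_j)/t_j\to v$, and that $g(a_j)\le g(b_j)$ for all $j$. Then $g^\circ(\hat x;v)\ge0$.*

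*Proof.* Let $\lambda$ be a Lipschitz constant near $\hat x$. For large $j$,

$$\frac{g(a_j+t_jv)-g(a_j)}{t_j}\ \ge\ \frac{g(a_j+t_jv)-g(b_j)}{t_j}\ \ge\ -\lambda\Big\|v-\frac{b_j-a_j}{t_j}\Big\|\ \longrightarrow\ 0.\qquad∎$$

**4.2. Refining and limit directions.** The following notions come from [3, Definition 5.7].

DEFINITION 4.2. *A subsequence $\{p_k\}_{k\in K}$ of centers at which polling was begun is* refining *if it converges, say to $\hat x$, and $\lim_{k\in K}\Delta_k=0$.*

*The set $R_g(K)$ of* refining directions *consists of the vectors $\zeta-\xi\neq0$ such that, for infinitely many $k\in K$, the points $p_k+\Delta_k\xi$ and $p_k+\Delta_k\zeta$ lie in $V_k$ and*

$$g(p_k+\Delta_k\xi)\le g(p_k+\Delta_k\zeta)<\infty.$$

*The set $L_g(K)$ of* limit directions *consists of the limit points of $(y_k-\hat x)/\|y_k-\hat x\|$, over all sequences $y_k\in V_k\setminus\{\hat x\}$, $k\in K$, that converge to $\hat x$ with $g(y_k)$ nonincreasing.*

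The set $R_g(K)$ is nonempty if, for infinitely many $k\in K$, $g$ is finite both at $p_k$ and at another point of $V_k$. Indeed, some $d\in D$ then recurs, and $d$ or $-d$ qualifies.

We put $C_g=cc(R_g(K)\cup L_g(K))$, and let $\Gamma_g(\hat x)$ be the closure of $\{x: g(x)\ge g(\hat x)\}$. As in the proof of [3, Proposition 6.5], *strict feasibility* of $\hat x$ means that all points of $X$ near $\hat x$ belong to $\Omega$.

**5. Optimality conditions.** We can now state and prove the convergence theorem.

THEOREM 5.1. *Suppose that the trial points of the algorithm of Section 2 lie in a compact set.*

*(i) There is a refining subsequence of mesh isolated filter points.*

*Now let $\{p_k\}_{k\in K}$ be any refining subsequence, with limit $\hat x\in X$, and let $g\in\{f,h\}$ be Lipschitz near $\hat x$.*

*(ii) We have $g^\circ(\hat x;v)\ge0$ for all $v\in cone(R_g(K)\cup L_g(K))$, and $L_g(K)\subset T(\Gamma_g(\hat x),\hat x)$.*

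*(iii) Suppose that the iterations in $K$ are unsuccessful and that the poll directions conform to $X$. If $g=f$, suppose also that $\hat x$ is strictly feasible. Then there is a set $D'\subset D$ with $cc(D')=T(X,\hat x)$ and $g^\circ(\hat x;d)\ge0$ for all $d\in D'$. Moreover $D'\subset R_g(K)$, except possibly when $g=h$ and $h(\hat x)=0$.*

*(iv) If $g$ is strictly differentiable at $\hat x$, then $-\nabla g(\hat x)\in C_g^\circ$. In particular, $\nabla g(\hat x)=0$ when $C_g=\mathbb R^n$, and $-\nabla g(\hat x)\in T(\Omega\cap X,\hat x)^\circ$ when $T(\Omega\cap X,\hat x)\subset C_g$. If the hypotheses of (iii) also hold, then $-\nabla g(\hat x)\in T(X,\hat x)^\circ$.*

*Proof.* Part (i) is Lemma 3.1.

(ii) For a refining direction, apply Lemma 4.1 along the relevant indices with

$$(a,b,t)=(p_k+\Delta_k\xi,\ p_k+\Delta_k\zeta,\ \Delta_k).$$

For a limit direction $v$, the values $g(y_k)$ are nonincreasing and tend to $g(\hat x)$, so $y_k\in\Gamma_g(\hat x)$ with $g(y_k)\ge g(\hat x)$. Hence $v\in T(\Gamma_g(\hat x),\hat x)$, and Lemma 4.1 applies along a subsequence with

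$$(a,b,t)=(\hat x,\ y_k,\ \|y_k-\hat x\|).$$

Positive homogeneity extends the inequality to the cone.

(iii) Since $D$ is finite, $D_k\cap T(X,\hat x)$ equals one fixed set $D'$ for all $k$ in an infinite set $K'\subset K$. By (2.1), $cc(D')=T(X,\hat x)$. If $g=h$ and $h(\hat x)=0$, then $\hat x$ minimizes $h$, so $h^\circ(\hat x;\cdot)\ge0$ and we are done.

Otherwise fix $d\in D'$, and let $y_k=p_k+\Delta_kd$ for large $k\in K'$. This point satisfies the constraints of $X$ active at $\hat x$, because $p_k\in X$ and $d\in T(X,\hat x)$. It satisfies the others because $y_k\to\hat x$. So $y_k\in X$, and $y_k$ is filtered because iteration $k$ is unsuccessful.

If $g=h$, then $h(\hat x)>0$, and $y_k$ is infeasible by continuity. If $g=f$, then $y_k$ and $p_k$ are feasible by strict feasibility. In both cases (F2) gives $g(p_k)\le g(y_k)$, and these values are finite. Thus $d\in R_g(K)$, and (ii) applies.

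(iv) The set $\{v: g^\circ(\hat x;v)\ge0\}$ is now the convex cone $\{v:\nabla g(\hat x)^Tv\ge0\}$. It therefore contains $C_g$ by (ii), and $cc(D')=T(X,\hat x)$ under the hypotheses of (iii). ∎

The parts of the theorem correspond to the statements of [3] as follows.

| Part | Statements in [3] |
|---|---|
| (i) | Lemma 4.3 and the existence claim of Lemma 5.8 |
| (ii) | Theorem 5.9 |
| (iii) | Propositions 6.2 and 6.5 |
| (iv) | Corollaries 5.10, 6.3 and 6.6, and Proposition 6.7 |

Proposition 6.5 is printed with $R_h(K)$, whereas its proof concerns $R_f(K)$. Both inclusions hold, since $h(p_k)=h(y_k)=0$ in that case.

REMARK: Theorem 6.1 and Proposition 6.4 of [3] follow in the same way. Let $q_j$ list the infeasible poll centers and take $g=h$, or let it list the feasible ones and take $g=f$. Since $S_k$ grows, $g(q_j)$ is nonincreasing, and so has a limit $\ell$ in the extended reals.

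At a limit point $\bar x$ of $\{q_j\}$, lower semicontinuity of $g$ gives $\ell\ge g(\bar x)$, and continuity gives equality. Suppose that $g$ is Lipschitz near $\bar x$, and that $(q_j-\bar x)/\|q_j-\bar x\|\to v$ along a subsequence tending to $\bar x$. The argument for limit directions in (ii) yields $g^\circ(\bar x;v)\ge0$ and $v\in T(\Gamma_g(\bar x),\bar x)$. For feasible centers, $v\in T(\Omega,\bar x)$ by definition.

**6. Illustration and discussion.**

**6.1. The exception in part (iii).** Proposition 6.2 of [3] asserts $D'\subset R_h(K)$ even when $h(\hat x)=0$. To see that this can fail, take

$$X=\mathbb R,\qquad f(x)=-x,\qquad C(x)=x,\qquad h(x)=\max(x,0)^2,\qquad h_{max}=5.$$

Let $S_0=\{0,1,2\}$, $\Delta_0=1$ and $D_k=D=\{-1,1\}$. Use no SEARCH, and always poll around the infeasible incumbent. Halve the mesh size after an unsuccessful iteration, and keep it after a successful one.

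By induction, $p_{2j}=\Delta_{2j}=2^{-j}$, and the poll points $0$ and $2^{1-j}$ of iteration $2j$ have already been visited. That iteration is therefore unsuccessful. Iteration $2j+1$ finds the unfiltered point $2^{-j-1}$, which becomes the next center.

The even iterations thus form a refining subsequence of mesh isolated filter points, with limit $\hat x=0$. Since $h(0)<h(\Delta_k)<h(2\Delta_k)$, we get $R_h(K)=\{1,2\}$. No subset of this set generates $T(X,0)=\mathbb R$. The cause is that a feasible poll point can be filtered although it has a smaller violation than the center. The inequality $h^\circ(0;\cdot)\ge0$ is unaffected.

**6.2. Discussion.** Mesh refinement depends on the filter only through (F1), and stationarity relative to $X$ depends on it only through (F2). Part (ii), and the polar cone conclusion drawn from it, do not use the acceptance rule at all. The proof therefore applies to any acceptance rule with these two properties.

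Because Lemma 3.1 uses neither an upper bound on $w_k$ nor a common mesh for $S_0$, the theorem also covers runs that enlarge the mesh size by an arbitrary power of $\tau$ after a success, or that start from unrelated points. Boundedness of the trial points remains an assumption. The norm comparison and the non-stalling result in Propositions 5.6 and 6.8 of [3] are separate from the convergence theorem and are not treated here.
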